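\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Problems of Minimal Resistance for Nonconvex Bodies
in a Medium of Positive Temperature: the $V^{2/d}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A body in $\R^d$, $d\ge2$, fits in a circular cylinder of radius $1$ and
length $h$ and contains a cross section of it. It moves along the axis with
speed $V$ through a collisionless gas, whose particles it reflects specularly
any number of times. The thermal velocities have a continuous, spherically
symmetric, radially nonincreasing density with finite second moment. We find
the infimum of the resistance explicitly for all $h$ and $V$. For $d\ge3$ it
is approached by connected bodies; in the plane, disconnected bodies are
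admitted. For fixed $h$ and $V\to\infty$ it is asymptotic to an explicit
multiple of $(V/h)^{2/d}$, so in space Newton's $V^2$ is replaced by
$V^{2/3}$. Among bodies of revolution ($d\ge3$, not necessarily connected)
the order is $V$. Other convex containers in place of the cylinder give every
exponent between $2/d$ and $2$.
\end{abstract}

\section{Introduction}

Newton asked which body of given length and given circular cross section
meets the least resistance in a medium of noninteracting elastic particles.
His bodies were convex and axially symmetric, and his particles were at rest.
In such a medium the resistance of every body is proportional to $V^2$, so
the speed plays no part in the choice of shape.

Each of these assumptions has since been examined; see \cite{Bu} for a
survey. Giving up symmetry lowers the minimum \cite{BFK}. Giving up
convexity, but keeping symmetry and connectedness, leaves a positive infimum
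\cite{PA}. When both are given up, the problem in space degenerates: Plakhov
showed that the infimum is zero, even for bodies containing a whole cross
section of the cylinder \cite{P03,Book}. Thermal motion was introduced by
Plakhov and Torres, who treated convex axisymmetric bodies first in the plane
\cite{PT1} and then in all dimensions \cite{PT2}. Their optimal shapes depend
on $V$, but the least resistance still grows like $V^2$.

The bodies of nearly zero resistance work by focusing a parallel flow, and a
warm flow cannot be focused. It is therefore natural to ask what the least
resistance is at positive temperature when neither convexity nor symmetry is
required. We answer this question for the class $\mathcal B(h)$ of bodies
that lie in a cylinder of radius $1$ and length $h$ and contain one of its
cross sections. The medium is that of \cite{PT1}.

Theorem~\ref{exact} gives the infimum $\mathrm R(V,h)$ over $\mathcal B(h)$
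for all $d$, $h$ and $V$. Bodies may be required to be connected when
$d\ge3$, but not when $d=2$. For fixed $h$ the formula yields
\[
\mathrm R(V,h)\sim \mathrm{const}\cdot(V/h)^{2/d},\qquad V\to\infty .
\]
For a gaussian medium of unit density and variance in $\R^3$ the constant is
about $3.99$. For bodies of revolution in $\mathcal B(h)$, $d\ge3$, connected
or not, the infimum has exact order $V$. Thus at positive temperature each of
Newton's two geometric assumptions affects the exponent. In space the order
is $V^2$ with both, $V$ with symmetry alone, and $V^{2/3}$ with neither.

The exponent has a simple origin. Particles arrive within an angle of order
$1/V$ from the axis, so they occupy a phase volume of order $V^{1-d}$. To get
past the cross section they must leave through the side of the cylinder. The
rays that leave it within an angle $\Theta$ from the axis occupy a phase
volume of order $h\Theta^d$. Equating the two volumes gives a resistance
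$V^2\Theta^2\asymp(V/h)^{2/d}$. The main work is to show that this count is
exact at every speed, although the rays must share the room inside the
cylinder.

Bounds by phase volume are standard in nonimaging optics \cite{WMB}, as is
the additional loss caused by rotational symmetry \cite{RSBS}. The use of
one-dimensional mass transport in resistance problems is due to Plakhov
\cite{P09}. The closest earlier constructions realize reflection laws of
rough surfaces \cite{Rough,ABS,Book} and transformations of parallel beams
\cite{PTS}. We borrow from them the use of confocal mirrors, and from
\cite{Rough} the packing of small copies of one device at many scales. Here,
however, a set of rays of positive measure must be carried through the body
from one part of its boundary to another.

In section~\ref{s2} the resistance is calculated and bounded from below.
Section~\ref{s3} constructs the systems of mirrors. In section~\ref{s4} the
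minimization problem is solved, and in section~\ref{s5} we treat large
velocities and the gaussian distribution.

\section{Calculation of Resistance and a Lower Bound}\label{s2}

Put $n=d-1$. Let $\kappa$ and $\kappa'$ be the volumes of the unit balls of
$\R^n$ and $\R^{n-1}$, with $\kappa'=1$ if $n=1$. The body is at rest, and a
particle has velocity $u=Ve+\xi$, where $e$ is a unit vector and $V>0$. The
mass density of particles with thermal velocity $\xi$ is $\sigma(|\xi|)$.
Throughout the paper, $\sigma\ge0$ is continuous, nonincreasing, not
identically zero, and
\[
\int_{\R^d}|\xi|^2\sigma(|\xi|)\,d\xi<\infty .
\]
The letters $K$ and $\gamma$ denote positive constants independent of $V$.

A \emph{body} is a compact set whose boundary has finite $n$-dimensional
measure and is a $C^2$ hypersurface outside a closed set of zero
$n$-dimensional measure. Thin two-sided walls are allowed; we shall see that
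this does not affect the infima.

Let a body $B$ lie in a compact convex set $G$ with nonempty interior and
outer normal $\nu$. The \emph{states} entering $G$ and their measure are
\[
M(G)=\{(x,v)\in\partial G\times S^n:\ v\cdot\nu_x<0\},\qquad
d\mu=|v\cdot\nu_x|\,dx\,dv .
\]
The measure per unit area is $\kappa$. We use the standard facts about
billiards (see \cite{Book}). Almost every entering particle makes finitely
many transversal reflections at smooth points and leaves $G$ at a point $x^+$
with velocity $v^+$. The map $T(x,v)=(x^+,-v^+)$ is a $\mu$-preserving
involution. More generally, passage from one hypersurface to another
preserves $\mu$. In particular, the trajectories that ever meet a given set
of states on a hypersurface have measure at most that of the set. This is how
all errors below are added up.

Write $c=v\cdot e=\cos\theta$. Since the path of a particle does not depend
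on its speed, the momentum given to $B$ in the direction $e$ per unit time is
\begin{equation}\label{R}
R(B)=\int_{M(G)}w(c)\,(c+c\circ T)\,d\mu ,
\end{equation}
where
\[
w(c)=\int_0^\infty r^{d+1}\sigma\bigl(\sqrt{r^2-2rVc+V^2}\bigr)\,dr .
\]
This is the normalization of \cite{PT2}, and twice that of \cite{PT1}. The
function $w$ is continuous and nondecreasing on $[-1,1]$.

For $\Gamma\subset\partial G$ put
$S_\Gamma(v)=\int_\Gamma\max(-v\cdot\nu,0)\,dx$. In polar coordinates, an
integral over the states on $\Gamma$ becomes
\begin{equation}\label{polar}
\int w(c)f(\theta)\,d\mu
=\int_{\R^d}\sigma(|\xi|)\,|u|^2\,S_\Gamma(u/|u|)\,f(\theta)\,d\xi ,
\end{equation}
where on the right $\theta$ is the angle between $u$ and $e$. One has
$|u|\sin\theta\le|\xi|$, and $|u|\le|\xi|$ when $\theta\ge\pi/2$. Hence
\begin{equation}\label{theta}
|u|\,\theta\le\pi|\xi|,\qquad \int_{M(G)}w\,\theta^2\,d\mu\le K .
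\end{equation}

A \emph{container} is a convex body $C$ with nonempty interior, together with
a cross section $D$ orthogonal to $e$ onto which $C$ projects. We consider
bodies with $D\subset B\subset C$. The section divides $C$ into a front
chamber $C_+$, which faces the flow, and a rear chamber $C_-$. Let
$\Gamma_\pm$ be the corresponding parts of $\partial C$; if a chamber is
flat, its part is $D$ itself. Let $M_\pm$ be the set of states on
$\Gamma_\pm$ and $m_\pm=\mu(M_\pm)$. Denote by $c_\pm(\tau)$,
$0<\tau<m_\pm$, the decreasing rearrangement of $c$ on $M_\pm$, and put
\begin{equation}\label{Rpm}
\cR_\pm=\int_0^{m_\pm}w(c_\pm(\tau))
\bigl(c_\pm(\tau)+c_\pm(m_\pm-\tau)\bigr)\,d\tau .
\end{equation}

\begin{lemma}\label{lower}
If $D\subset B\subset C$, then $R(B)\ge\cR_++\cR_-$. Moreover,
$-K\le\cR_-\le0$, where $K$ depends only on $\sigma$ and the area of
$\partial C$.
\end{lemma}

\begin{proof}
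Consider measures on pairs $(c,c')$ whose two marginals both equal the
distribution of $c$ on $M_\pm$. Since $w$ is nondecreasing, the
Hardy--Littlewood rearrangement inequality says that $\cR_\pm$ is the least
integral of $w(c)(c+c')$ against such a measure. No particle crosses $D$, so
$T$ preserves $M_\pm$, and $(c,c\circ T)$ defines one of these measures. This
proves the first claim.

Specular reflection in $\Gamma_-$ defines another one. For it
$c+c'=2(v\cdot\nu)(\nu\cdot e)\le0$, so $\cR_-\le0$. Finally,
$c+c'\ge c-1\ge-\theta^2/2$, and (\ref{theta}) gives $\cR_-\ge-K$.
\end{proof}

\section{Auxiliary Systems of Mirrors}\label{s3}

A \emph{mirror system} is a compact semialgebraic set of dimension at most
$n$. A \emph{list of pairs} is a finite family of mutually disjoint
measurable sets $A_j,A_j^*\subset M(G)$ with $\mu(A_j)=\mu(A_j^*)$. A mirror
system in $G$ \emph{realizes the list up to $\eps$} if
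\[
\sum_j\mu(A_j\setminus TA_j^*)\le\eps .
\]
We first realize an arbitrary list when there is plenty of room. We then pack
such devices into thin screens, and finally use screens to steer the
particles through a chamber.

In the first two lemmas the coordinates are $(y,t)\in\R^n\times\R$. We call
$t$ the depth and its axis vertical, and put $W=[-1,1]^n$. Consider the
spindle
\[
\mathcal S_L=\{0\le t\le L,\ |y|_\infty\le1+\alpha\min(t,L-t)\}.
\]
Its \emph{ports} are $W\times\{0\}$ and $W\times\{L\}$. The set of states on
the ports does not depend on $L$.

\begin{lemma}\label{ports}
Let $\alpha,\eps>0$, and let a list of pairs of states on the ports be given.
For all sufficiently large $L$, some mirror system in $\mathcal S_L$ realizes
the list up to $\eps$.
\end{lemma}

\begin{proof}
We may decrease $\alpha$, so it suffices to obtain an error $O(\alpha)$ with
a constant depending only on $d$. We describe the mirrors that serve the port
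$t=0$. Those for the other port are built in the same way, with the depth
reversed. For a ball $X$, let $X^\lambda$ be the concentric ball with
$\lambda$ times the radius.

\emph{Step 1: funnels.} Attach to the port the mirror
$\{|y|_\infty=1+\alpha t/3,\ 0\le t\le\ell\}$. A reflection in it increases
the vertical velocity. It also preserves the distance from the line of motion
to the apex of the pyramid. So, for a large fixed $\ell$, almost every
particle leaves the funnel along a line $y=x+tz$ with $|z|_\infty<\alpha/2$.
Describe this line by $(x,p)$, where $p$ is the horizontal part of the unit
velocity; then $d\mu=dx\,dp$. Our sets become bounded sets of lines. By
reversibility, it remains to send the lines of $A_j$ to the reversed lines of
$A_j^*$.

\emph{Step 2: cells.} Change these sets by total measure at most $\alpha$, so
that $A_j$ and $A_j^*$ consist of equally many cubes of a grid in $(x,p)$. We
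arrange that $p\ne0$ and $|z|_\infty<\alpha$ on all these closed cubes, and
match the cubes in pairs. Fill the interior of each $x$-cube, except for a
fraction $\alpha$, with finitely many disjoint closed balls $X$, using the
same pattern in all cubes. We shall fill the $p$-cubes with balls $U$ in the
same way. It is enough to send most of each product $X\times U$ to the
reverse of its partner $X'\times U'$. Here $X'$ is congruent to $X$, and $U'$
to $U$.

Before choosing the balls $U$, tilt each horizontal disc $-X$ about its
centre, with different normals for different $X$. Take the tilts so small
that a ray within $\pi/4$ of the vertical, aimed at $-X^{1-\alpha}$, hits the
corresponding tilted disc and meets no other disc before or after. Regard $U$
as a set of unit velocities, and let $U_X$ be the image of $-U$ under
reflection in the tilted disc. Without the tilt, passing from $U$ to $U_X$
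would replace $p$ by $-p$; recall that $|p|$ is bounded below. Thus, if the
tilts are small and the balls $U$ are then taken small enough, the following
holds for each $U$: the set $U$ and the sets $U_X$ are mutually disjoint and
contain no vertical vector.

\emph{Step 3: the mirrors.} Rescale by $1/L$. As $L\to\infty$, the funnels
shrink to the points $O=(0,0)$ and $O'=(0,1)$. All remaining mirrors lie in
the open double cone $|y|_\infty<\alpha\min(t,1-t)$.

(a) For each $U$ choose a point $F_U$ of the double cone near $O$. Take the
ellipsoid of revolution with foci $O,F_U$ and major semiaxis $1/4$, and keep
the piece seen from $O$ in the directions $U$. The ray $(x,p)$ is reflected
by it and meets the horizontal plane through $F_U$ at
\[
F_U+L^{-1}A(F_U,p)x+O(L^{-2}),
\]
where the matrix $A$ is continuous. For $F_U=O$ the mirror is a sphere,
$A=-I$, and the velocity is reversed in the limit $L\to\infty$. So, by taking
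the points $F_U$ near $O$, we make this stage and its inverse as close as we
wish to the reversal of $x$ and of the velocity. The pieces are then close to
disjoint pieces of one sphere, away from the axis $OO'$, and they do not
obstruct one another.

(b) For each product $X\times U$ in use, put a flat facet at $F_U-X/L$,
tilted as in Step 2. It sends the rays into the directions $U_X$.

(c) For each such product choose a point $Y$ of the double cone near $F_U$,
with $Y-F_U$ pointing almost vertically towards smaller depth. Arrange that
all the points $F_U$ and $Y$ at both ports are distinct and that no three are
collinear. Take the paraboloid of revolution with focus at the centre of the
facet and small focal length $\rho$, opening in the direction $Y-F_U$. Keep
the piece seen from the focus in the directions $U_X$. It produces a beam of
width $O(\rho)$ passing near $Y$.

(d) The \emph{central ray} of this beam is the one coming from the focus in
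the direction that corresponds to the centre of $U$. For two partners, take
the points of their central rays nearest to $Y$ and $Y'$. Put flat mirrors
there, oriented so as to turn one central ray into the reverse of the other.
Their diameters are a fixed multiple of $\rho$, large enough to catch the
beams.

\emph{Step 4: obstructions.} Fix the points $F_U$ and $Y$, then take $\rho$
small, and finally $L$ large.

On the way from $O$ to an ellipsoid and back, the small mirrors intercept a
fraction of the rays that tends to zero with $\rho$. The only mirrors needing
separate attention are the paraboloids near the focus $F_U$ to which the rays
converge. They are missed because $U\cap U_X=\emptyset$. Between a facet and
its paraboloid there is no obstruction, because the sets $U_X$ are disjoint.

If their axes were vertical and $L=\infty$, the paraboloid pieces at $F_U$
would be disjoint compact parts of one paraboloid, away from its vertex. Each
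beam would then miss the other pieces and the focus. This picture is
invariant under scaling, so the conclusion persists for all $\rho$ if the
axes were chosen close enough to the vertical. Elsewhere the beam stays
within $O(\rho)$ of the broken line $F_UYY'F_{U'}$. That line avoids the
other marked points and $O,O'$. It also avoids the ellipsoids, since it runs
close to $OO'$.

\emph{Step 5: arrival.} Consider a reflection in a paraboloid at distance $r$
from the focus. For rays from the focus, the map from direction to position
across the beam is conformal with factor $r$. A ray that misses the focus by
a small distance $a$ is reflected at an angle $(a/r)(1+o(1))$ to the axis.
Both facts hold because reflection is an isometry between the planes normal
to the incident and the reflected ray.

On our pieces $r=\rho(1+O(\alpha))$, and the flat mirrors act by isometries.
Hence two quantities are preserved from facet to facet, up to factors
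$1+O(\alpha)$ as $L\to\infty$: the angle with the central ray, and $L$ times
the distance from the ray to the centre of the facet. Passing to horizontal
coordinates costs further factors $1+O(\alpha)$. Therefore, with
$\lambda=1-O(\alpha)$, every unobstructed ray of $X^\lambda\times U^\lambda$
returns along a reversed line of $X'\times U'$. The total error is
$O(\alpha)$.
\end{proof}

The spindle is much wider than its ports. The next lemma removes this defect.
Write $d\lambda=|v_t|\,dv$ on $S^n$. In a column $W\times[0,H]$, a set of
directions $I$ defines a set of states: those with velocity in $I$, on the
end $t=0$ if $v_t>0$ and on the end $t=H$ if $v_t<0$.

\begin{lemma}\label{screen}
Let $I_j,I_j^*\subset S^n$ be finitely many disjoint measurable sets with
$\lambda(I_j)=\lambda(I_j^*)$. For every $\eps>0$ there are $H$ and a mirror
system in $W\times[0,H]$ that realizes the corresponding list up to $\eps$.
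\end{lemma}

\begin{proof}
\emph{Step 1: two devices.} After subdividing the pairs, we may suppose that
each set belongs to one end. Call a pair \emph{crossing} if its sets belong
to different ends. Fix $q<1$ close to $1$, and then $\alpha>0$ small in terms
of $q$ and $d$. For the crossing pairs choose nonoverlapping boxes
$W_j\subset qW$ with $\kappa|W_j|=\lambda(I_j)|qW|$. This is possible because
a hemisphere has $\lambda$-measure $\kappa$.

Apply Lemma~\ref{ports}, with ports $qW$, once for each end of the column and
with the same $L$. On the outer port we ask for the noncrossing pairs of that
end. For a crossing pair, its set on the outer port is paired with all states
on the part $W_j$ of the inner port. We must now cover most of each end by
small copies of its device, and connect the corresponding boxes $W_j$. We
describe the upper half of the column. In the lower half the spindles and
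tubes are placed symmetrically, and the spindles carry the second device.

\emph{Step 2: making room.} Choose a piecewise polynomial $C^3$ function
$g\ge0$, supported in $[t_0,t_1]$ with $t_0>0$ and $t_1>L$, such that
\[
|g'|\le2\alpha,\qquad 1+g(t)\ge q+\alpha t\quad(0\le t\le L).
\]
Choose an integer $N$ with $\max g/(N-1)\le(1-q)/2$. Let $\chi$ be the odd
function, linear on $[0,1]$ and on $[1,N]$, with $\chi(1)=1$ and $\chi(N)=0$.
The map
\begin{equation}\label{push}
y\mapsto y+g(t)\bigl(\chi(y_1),\dots,\chi(y_n)\bigr)
\end{equation}
takes the \emph{block} $[-N,N]^n$ onto itself. In each coordinate its
derivative is at least $(1+q)/2$. The image of the \emph{central cell}
$[-1,1]^n$ contains that cell, and also the slice of the device at depth $t$.

Regard $W$ as a rescaled block; this is the first generation. To form the
next generation, tile the part of $W$ not yet occupied by central cells with
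much smaller equal blocks. Choose the scales $s_k$ of the generations
rational, with $t_1s_{k+1}<t_0s_k$. After $m$ generations the unoccupied
fraction is $(1-N^{-n})^m$, which we make small. Attach a rescaled device to
each central cell, with its outer port at depth $0$, and take $H>2t_1s_1$.

For $t\in[t_0s_k,t_1s_k]$, let $\Phi_t$ be the rescaled map (\ref{push}) on
the blocks of generation $k$, and the identity on the rest of $W$. For other
$t$ let $\Phi_t$ be the identity. Blocks of later generations do not overlap
a central cell $Q$. So the slice at depth $t$ of the device attached to $Q$
always lies in $\Phi_t(Q)$. These images do not overlap for different $Q$.

\emph{Step 3: tubes.} Take a grid in $W$ of very small side $\delta$,
compatible with all blocks and central cells, such that every $\Phi_t$ is
affine on each open grid cube. Consider a grid cube with centre $y$ that lies
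in a copy of some $W_j$ of generation $k$. Draw a curve from its position on
the inner port. The curve runs vertically down to depth $t_1s_k$, and then
follows $(\Phi_t(y),t)$ to the middle of the column. It consists of vertical
segments and plane arcs of slope $O(\alpha)$.

Carry the concentric cube of side $q\delta$ along the curve, keeping it
normal to the curve by rotation in the plane of each arc. For small $\delta$
it sweeps out an embedded tube, whose wall we make a mirror. The horizontal
slices of the tube lie in cubes of side $(q+O(\alpha))\delta<(1+q)\delta/2$
centred on the curve. So they lie in the grid cube down to depth $t_1s_k$,
and in its image under $\Phi_t$ afterwards. Consequently the tubes are
disjoint and do not enter any spindle. Together with its mirror image, each
tube connects a copy of $W_j$ to the corresponding copy below.

Such a tube turns no particle back (cf.\ \cite{BD}). Indeed, the normals to
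its wall lie in the normal hyperplanes of the curve, so a reflection
preserves the component of velocity along the curve. If this component
vanished at some moment, the whole trajectory, past and future, would stay in
one cross section. Hence it keeps its sign, and almost every entering
particle leaves at the other end.

The errors come from the area outside the outer ports, from the two devices,
and from the parts of the boxes not covered by tubes. Their sum is $O(1-q)$
plus terms that we have made arbitrarily small.
\end{proof}

Small copies of this column, placed side by side over a flat cube, form an
arbitrarily thin \emph{screen} with the same relative error.

\begin{lemma}\label{flow}
Let $G$ be compact and convex with nonempty interior, and let $(A_j,A_j^*)$
be a list of pairs in $M(G)$. Suppose that measurable vector fields $J_j$ on
$G$ satisfy $\sum_j|J_j|\le\kappa$ and
\begin{equation}\label{div}
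\int_GJ_j\cdot\nabla\phi\,dx
=\int_{A_j^*}\phi(x)\,d\mu-\int_{A_j}\phi(x)\,d\mu,
\qquad\phi\in C^\infty(\R^d).
\end{equation}
Then, for every $\eps>0$, a mirror system in the interior of $G$ realizes the
list up to $\eps$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Constants in $O(\eta)$ may depend on $G$ and on the
number of pairs. Regard $A_j,A_j^*$ as sets of oriented lines. A contraction
towards an interior point of $G$, with ratio close enough to $1$, changes
them by measure at most $\eta$. Choose a convex polytope $P$ that contains
$G$ in its interior and is mapped into the interior of $G$ by this
contraction. It suffices to realize the list up to $O(\eta)$ by mirrors in
$P$.

\emph{Step 1: densities.} For $z\in\R^d$ put
$k_z(v)=\kappa^{-1}|z|\,\mathbf 1_{v\cdot z>0}$. Then
\[
\int_{S^n}k_z(v)\,v\,dv=z,\qquad k_z(v)+k_z(-v)\le|z|/\kappa .
\]
For $x\in G$ let $f_j(x,v)=k_{J_j(x)}(v)$. For $x\notin G$ let $f_j(x,v)=1$
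if the ray from $x$ in the direction $v$ enters $G$ through $A_j$, or if the
ray in the direction $-v$ enters through $A_j^*$. Otherwise let $f_j=0$. Then
\begin{equation}\label{cap}
\sum_j\bigl(f_j(x,v)+f_j(x,-v)\bigr)\le1 .
\end{equation}
For compactly supported $\phi$, integration along lines shows that the
integral of $f_j\,v\cdot\nabla\phi$ outside $G$ is minus the right side of
(\ref{div}). So the field $\int f_jv\,dv$ is divergence free in all of
$\R^d$.

Let $\tilde f_j$ be a mollification of $f_j$ in $x$, and put
$\tilde J_j=\int\tilde f_jv\,dv$. This field is smooth and divergence free,
and (\ref{cap}) is preserved. Translations act continuously on $L^1$ of the
space of lines. We can therefore make $\tilde f_j$ and $f_j$ differ by at
most $\eta$ in $L^1(\partial P\times S^n,|v\cdot\nu|\,dx\,dv)$.

\emph{Step 2: colours.} Triangulate $P$ with small mesh and bounded aspect
ratios \cite{Fr}. The total flux of $\tilde J_j$ out of a simplex $S$ is
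zero. Hence there is a constant vector $J_j^S$ with the same flux as
$\tilde J_j$ through every face of $S$; this is the Raviart--Thomas
interpolant. Fix points $x_S\in S$. The differences
$z_j^S=J_j^S-\tilde J_j(x_S)$ tend uniformly to zero with the mesh. So, for a
fine mesh, the functions
\[
g_j^S(v)=(1-\eta)\bigl(\tilde f_j(x_S,v)+k_{z_j^S}(v)\bigr)
\]
satisfy (\ref{cap}), and $\int g_j^Sv\,dv=(1-\eta)J_j^S$.

We use Lyapunov's theorem in the following form \cite{DWW}. On a finite
nonatomic measure space, finitely many nonnegative functions with sum at most
$1$ can be replaced by indicators of disjoint sets, without changing their
integrals against a given integrable vector function. Apply this on a
hemisphere to the functions $g_j^S(v)$ and $g_j^S(-v)$. We obtain sets
$\Omega_j^S\subset S^n$ such that all the sets $\pm\Omega_j^S$ are disjoint
and
\[
\int_{\Omega_j^S}v\,dv=(1-\eta)J_j^S .
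\]
A particle in $S$ has \emph{colour} $j$ if its velocity lies in $\Omega_j^S$.

On the outer side of a face $F\subset\partial P$, define colour $j$ by the
set $\{v:f_j(x_F,v)=1\}$, where $x_F\in F$. For a fine mesh, the points $x_F$
can be chosen so that replacing $x$ by $x_F$ changes the $f_j$ by at most
$\eta$ in the above $L^1$ norm. To see this, approximate $f_j$ by continuous
functions and average over $x_F$.

\emph{Step 3: screens.} At a face of the triangulation, let $I_j$ be the set
of velocities of colour $j$ arriving from either side. Let $-I_j^*$ be the
set of velocities of colour $j$ departing to either side. All the sets
$I_j,I_j^*$ are disjoint. If the face separates $S$ from $S'$, and its normal
$\nu$ points into $S'$, then
\[
\lambda(I_j)-\lambda(I_j^*)=(1-\eta)(J_j^S-J_j^{S'})\cdot\nu=0 .
\]
On the faces in $\partial P$, the absolute discrepancies multiplied by the
areas add up to $O(\eta)$. Remove them by discarding parts of the sets.

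Cover most of each face by finitely many disjoint closed cubes in its
relative interior. Put on these cubes screens for the pairs $(I_j,I_j^*)$,
given by Lemma~\ref{screen}. Make the screens so thin that they are disjoint,
and place those on $\partial P$ on the inner side.

Observe a particle while it is outside the screens. It can lose its colour
only by crossing an uncovered part of a face, by entering a screen from the
side, or by entering a screen in a discarded or wrongly handled state. The
total measure of these states can be made $O(\eta)$. So, apart from measure
$O(\eta)$, a particle of $A_j$ enters $P$ with colour $j$ and leaves with
colour $j$. Apart from a further $O(\eta)$, it then leaves along a reversed
line of $A_j^*$.
\end{proof}

\paragraph{Solid and connected bodies.}
Let $D$ meet the interior of a container $C$, and let $\Sigma$ be a mirror
system in that interior. If $d\ge3$, join the finitely many components of
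$\Sigma$ to $D$ by segments in the interior of $C$; almost no trajectory
meets them. Replace $\Sigma$ and the segments by their closed
$\delta$-neighbourhood, and replace $D$ by the part of $C$ within $\delta$ of
the hyperplane of $D$. For small $\delta$ this gives a body in $C$ that is
the closure of its interior and is connected if $d\ge3$. A trajectory with
finitely many transversal reflections at smooth points changes arbitrarily
little as $\delta\to0$. By dominated convergence, the resistance tends to
$R(\Sigma\cup D)$. Thus the infima in the next section may be taken over such
bodies.

\section{Solution of the Problem}\label{s4}

Recall that $\mathrm R(V,h)=\inf\{R(B):B\in\mathcal B(h)\}$, where the axis
of the cylinder is parallel to $e$ and the position of the cross section is
free.

A cylindrical front chamber of length $s$ has a front face of area $\kappa$
and a side of area $n\kappa s$. The probability densities of $c$ among the
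states on the face and on the side are
\[
p_0(c)=n\max(c,0)(1-c^2)^{n/2-1},\qquad
p_1(c)=\frac{\kappa'}{\kappa}(1-c^2)^{(n-1)/2}.
\]
So the states with $v\cdot e>c$ have measure
\[
\Lambda_s(c)=\kappa^2\bigl(1-\max(c,0)^2\bigr)^{n/2}
+n\kappa\kappa's\int_c^1(1-z^2)^{(n-1)/2}\,dz .
\]
The total measure is $m_s=\kappa^2(1+ns)$. For $0<\tau<m_s$, define
$c_s(\tau)$ by $\Lambda_s(c_s(\tau))=\tau$. In a rear chamber $c$ is replaced
by $-c$. Hence (\ref{Rpm}) becomes
\begin{equation}\label{Rs}
\cR_\pm(s)=\pm\int_0^{m_s}w(\pm c_s(\tau))
\bigl(c_s(\tau)+c_s(m_s-\tau)\bigr)\,d\tau .
\end{equation}
These functions are continuous for $s\ge0$.

\begin{theorem}\label{exact}
For all $d\ge2$, $h>0$, $V>0$ and every $\sigma$ as in section~\ref{s2},
\[
\mathrm R(V,h)=\min_{0\le s\le h}\bigl(\cR_+(s)+\cR_-(h-s)\bigr).
\]
For $d\ge3$ the infimum over the connected bodies of $\mathcal B(h)$ is the
same.
\end{theorem}

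\begin{proof}
Lemma~\ref{lower} gives the lower bound. By continuity, it suffices to
approach $\cR_\pm(s)$ in a chamber of length $s>0$. The two chambers are
symmetric, so consider the front one.

Divide $M_+$ according to the value of $c$ into $2k$ bands of equal measure.
For $1\le j\le k$, let $A_j$ be the $j$th band from the top and $A_j^*$ the
$j$th from the bottom. The oscillations of $c$ on the bands add up to at most
$2$. So, if this list is realized up to $\eps$, the contribution of $M_+$ to
(\ref{R}) is $\cR_+(s)+O(1/k+\eps)$, for fixed $V$. The correctly paired
trajectories do not touch $D$, and adding $D$ to the mirrors does not affect
them. It remains to check the hypothesis of Lemma~\ref{flow}.

The ratio $p_0/p_1$ is nondecreasing. Hence $A_j$ has at least as much
measure on the face as $A_j^*$. Write the excess as $\kappa a_j\ge0$ per unit
area. On the side, $A_j^*$ then has an excess $\kappa b_j$ per unit area,
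where $a_j=nsb_j$. Use coordinates $|y|\le1$, $0\le t\le s$, where $t$ is now
the distance from $D$, and put
\[
J_j(y,t)=\kappa b_j\,(y,-nt).
\]
This field is divergence free. Its outer normal component is $-\kappa a_j$ on
the face, $\kappa b_j$ on the side and $0$ on $D$. So (\ref{div}) holds, and
\[
\sum_j|J_j|\le\kappa\sqrt{a^2+b^2},\qquad a=\sum_ja_j,\quad b=\sum_jb_j .
\]

We claim that $a^2+b^2\le1$, whatever the length of the chamber. For
$0\le x\le1$ put
\[
P_0(x)=\int_x^1p_0=(1-x^2)^{n/2},\qquad P_1(x)=\int_{-x}^xp_1 .
\]
Let $x_0\in(0,1)$ be the median of $c$ on $M_+$. Then $b=P_1(x_0)$ and
$0\le a=2P_0(x_0)-1\le P_0(x_0)$. So it is enough to prove that
$P_0^2+P_1^2\le1$ on $[0,1]$. Equality holds at both ends. On $(0,1)$ the
derivative of $P_0^2+P_1^2$ has the sign of
\[
\Bigl(\frac{2\kappa'}{\kappa}\Bigr)^2
\int_0^1\Bigl(\frac{1-x^2z^2}{1-x^2}\Bigr)^{(n-1)/2}dz-n ,
\]
which is nondecreasing in $x$. The maximum is therefore attained at an end.
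This proves the claim, and Lemma~\ref{flow} applies.
\end{proof}

The optimal way of pairing the particles in a chamber depends neither on $V$
nor on $\sigma$. The medium affects only the division of the length between
the two chambers.

For other containers we prove that the lower bound is sharp up to the
contribution of the fastest thermal particles.

\begin{theorem}\label{general}
Let $C$ be a container whose section $D$ meets its interior. There are
$K,\gamma>0$, depending only on $C$ and $D$, such that
\[
0\le\inf_{D\subset B\subset C}R(B)-(\cR_++\cR_-)
\le K\int_{|\xi|\ge\gamma V}|\xi|^2\sigma(|\xi|)\,d\xi .
\]
For $d\ge3$ this also holds for the infimum over connected bodies.
\end{theorem}

\begin{proof}
Let $G$ be either chamber, and fix a small $\tau_0>0$. In $M_\pm$, take the
states of total measure $\tau_0$ with the largest values of $c$, and those
with the smallest values. Divide each group into $k$ bands of equal measure,
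and pair the bands in opposite order as before.

The right side of (\ref{div}) has the form $\int_{\partial G}\psi_j\phi\,dx$,
where $\psi_j$ has mean zero. By the trace and Poincar\'e inequalities in
$W^{1,1}(G)$, its absolute value is at most
$K_G\|\psi_j\|_\infty\|\nabla\phi\|_{L^1(G)}$. The Hahn--Banach theorem gives
a solution of (\ref{div}) with $|J_j|\le K_G\|\psi_j\|_\infty$.

Now $\|\psi_j\|_\infty$ is at most the area of the two zones of $S^n$ that
define $A_j$ and $A_j^*$. The zones do not overlap, and their total area
tends to zero with $\tau_0$, independently of $k$. So we can fix $\tau_0$,
depending only on the chamber, such that Lemma~\ref{flow} applies for all
$k$.

The unpaired states satisfy $\theta\ge\theta_0$ for some fixed
$\theta_0\in(0,\pi/2)$. Letting $k\to\infty$ and $\eps\to0$, we see that the
infimum exceeds $\cR_++\cR_-$ by at most $2\int_{\theta\ge\theta_0}w\,d\mu$.
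For $\theta\ge\theta_0$ one has $|\xi|\ge\max(V,|u|)\sin\theta_0$, and
(\ref{polar}) completes the proof.
\end{proof}

The error tends to zero as $V\to\infty$. It is exponentially small for a
gaussian medium, and it vanishes for large $V$ if the thermal velocities are
bounded.

\section{Large Velocities and the Gaussian Distribution}\label{s5}

Let $\xi'$ be the component of $\xi$ orthogonal to $e$, and put
$\sigma_a=\int|\xi'|^a\sigma(|\xi|)\,d\xi$. Let
\[
E(\Theta)=\mu\{(x,v)\in M_+:\ c<-\cos\Theta\}.
\]
This is the measure of the rays that leave through $\Gamma_+$ within an angle
$\Theta$ from $e$. Since $\nu\cdot e\le0$ on $\Gamma_+$, one always has
$E(\Theta)=O(\Theta^d)$.

\begin{theorem}\label{power}
Fix $\sigma$ and let $V\to\infty$.

{\rm(a)} Let $C$ be as in Theorem~\ref{general}, and suppose that
$E(\Theta)\sim A\Theta^\beta$ as $\Theta\to0$, with $A>0$. Then
\[
\inf_{D\subset B\subset C}R(B)\sim
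\frac{|D|}2\Bigl(\frac{\kappa|D|}{A}\Bigr)^{2/\beta}
\sigma_{2n/\beta}\,V^{2-2n/\beta}.
\]

{\rm(b)} For fixed $h>0$,
\[
\mathrm R(V,h)\sim\frac\kappa2\Bigl(\frac{d\kappa}{n\kappa'}\Bigr)^{2/d}
\sigma_{2n/d}\,\Bigl(\frac Vh\Bigr)^{2/d}.
\]
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lower} and Theorem~\ref{general}, the infimum is
$\cR_++O(1)$. Put $a=2n/\beta$; since $\beta\ge d$, we have $a<2$.

The function $S_{\Gamma_+}$ is continuous and equals $|D|$ at $e$. So the
states of $M_+$ within an angle $\theta$ from $e$ have measure asymptotic to
$\kappa|D|\theta^n$. In (\ref{Rpm}), the entry angle $\theta$ is paired with
an exit angle $\Theta$ for which $E(\Theta)$ equals this measure. Hence
\[
f(\theta):=\cos\theta-\cos\Theta\sim
\tfrac12(\kappa|D|/A)^{2/\beta}\theta^a\qquad(\theta\to0),
\]
and $|f(\theta)|\le K\theta^a$ for all $\theta$. The value $\cR_+$ is given
by (\ref{polar}) with this $f$. For fixed $\xi$, we have $|u|/V\to1$ and
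$V\theta\to|\xi'|$. For $V\ge1$, (\ref{theta}) gives
$V^{a-2}|u|^2\theta^a\le K(1+|\xi|)^2$. Dominated convergence yields the
stated asymptotics for $\cR_+$.

(b) Lengthening a cylindrical chamber adds states on the side. These can be
paired by specular reflection, at zero cost. By the minimum property in the
proof of Lemma~\ref{lower}, $\cR_+(s)$ is therefore nonincreasing. Also,
$-K\le\cR_-(h-s)\le0$ uniformly in $s\in[0,h]$. So Theorem~\ref{exact} gives
$\mathrm R(V,h)=\cR_+(h)+O(1)$. Apply the calculation in (a) with
$|D|=\kappa$, $\beta=d$ and $A=n\kappa\kappa'h/d$.
\end{proof}

As an example, take the container $\{|y|+|t|^k\le1\}$, $k>1$, with $D$ at
$t=0$. Only the part of $\Gamma_+$ near the rim of $D$ contributes to $E$,
and
\[
E(\Theta)\sim n\kappa\int_{|p|<\Theta}\int_0^\infty
\max(p_1-kt^{k-1},0)\,dt\,dp=A\,\Theta^{d+1/(k-1)} .
\]
As $k$ varies, the exponent of $V$ takes every value in $(2/d,2)$.

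We next keep the axial symmetry assumed in \cite{PT1,PT2}, and drop only
convexity.

\begin{theorem}\label{rev}
Let $d\ge3$, and fix $h$ and $\sigma$. For large $V$, the infimum of $R$ over
the bodies of revolution in $\mathcal B(h)$, not required to be connected,
lies between $\gamma V$ and $KV$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Choose $a>0$ with $\sigma(2a)>0$. The states on the front
face with $\theta\le a/V$ have measure at least $\gamma V^{-n}$. On them
$w\ge\gamma V^{d+1}$, as one sees by integrating over $V\le r\le V+a$.

Let $y$ and $p$ be the components of position and unit velocity orthogonal to
the axis. The angular momentum $y\wedge p$ is conserved. Suppose that one of
our particles leaves within an angle $\Theta<\pi/3$ from $e$. Then it leaves
through the side, the radial part of $p$ lies in $[0,\Theta]$, and the rest
of $p$ has length at most $a/V$. Such exit states have measure at most
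$K\Theta^2V^{1-n}$. If $\Theta^2$ is a sufficiently small constant times
$1/V$, at least half of our particles, in measure, must therefore leave at a
larger angle. By (\ref{theta}),
\[
R(B)=\int w\,(1-v^+\cdot e)\,d\mu-\int w\,(1-c)\,d\mu\ge\gamma V-K .
\]

\emph{Upper bound.} We use thin annular channels and the classical adiabatic
invariant, the normal speed times the width of the channel. Let $r=|y|$, let
$t$ be the depth below the front face, and put $D$ at $t=h$. Fix smooth
monotone functions $\phi,\psi$ on $[0,h]$ as follows: $\phi=1$ near $0$ and
$\phi=0$ on $[h/2,h]$; $\psi=0$ on $[0,h/2]$, $\psi'>0$ on $(h/2,h]$ and
$\psi(h)=1$. For $0<\delta<1$ put
\[
f=1-\frac{1-r+\delta\psi(t)}{\delta+(1-\delta)\phi(t)} .
\]
For $0<r_0<1$, the surface $f=r_0$ starts parallel to the axis at radius
$r_0$. Its radius is nondecreasing, and it reaches the side at a depth in
$(h/2,h)$ with slope $O(\delta)$. Along it $1\le|\nabla f|\le K/\delta$, with
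$|\nabla f|=1$ at the start. Let $B_N$ consist of $D$ and the parts inside
the cylinder of the surfaces $f=j/N$, $0<j<N$.

Fix a state on the front face with $0<r<1$ and nonzero radial velocity, and
let $N\to\infty$. Split $v=v_\tau+v_\nu$ into parts tangent and normal to the
level surface of $f$, and put $I=(v\cdot\nabla f)/|\nabla f|^2$. A reflection
changes the sign of $I$. During a flight,
\[
\dot I=\bigl(\nabla^2f(v_\tau,v_\tau)-\nabla^2f(v_\nu,v_\nu)\bigr)
/|\nabla f|^2 ,
\]
and this expression is unchanged by a reflection. As long as $|I|$ stays away
from zero, two consecutive flights have durations $O(1/N)$ that differ by
$O(N^{-2})$. So $|I|$ changes by $O(N^{-2})$ over the two flights, and by
$O(1/N)$ in bounded time.

In the limit, then, $|v_\nu|\le K\theta/\delta$, where $\theta$ is the entry
angle. The azimuthal speed is at most $\theta$, by conservation of angular
momentum. If $\theta\le\gamma\delta$, the particle therefore moves along its
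channel at speed at least $1/2$ and leaves through the side, with
\[
\limsup_{N\to\infty}\,(1-v^+\cdot e)\le K(\delta^2+\theta^2/\delta^2).
\]
Here $K$ and $\gamma$ do not depend on $\delta$. For $\theta>\gamma\delta$
this bound is trivial after increasing $K$.

By (\ref{polar}) and (\ref{theta}), the integral of $w$ is $O(V^2)$ over the
front face. It is $O(V)$ over the rest of the boundary, where
$S_\Gamma\le K\theta$. Fatou's lemma and (\ref{theta}) now give
\[
\limsup_{N\to\infty}R(B_N)\le K(V^2\delta^2+\delta^{-2}+V).
\]
Take $\delta=V^{-1/2}$.
\end{proof}

Finally, let the medium be gaussian, $\sigma(r)=(2\pi)^{-d/2}e^{-r^2/2}$.
Then $\sigma_a=2^{a/2}\Gamma(\frac{n+a}2)/\Gamma(\frac n2)$, and
Theorem~\ref{power} gives
\begin{align*}
d=2:&\qquad \mathrm R(V,h)\sim4\sqrt{2/\pi}\;V/h\approx3.19\,V/h,\\
d=3:&\qquad \mathrm R(V,h)\sim\frac\pi2\,\Gamma\Bigl(\frac53\Bigr)
\Bigl(\frac{3\pi V}{2h}\Bigr)^{2/3}\approx3.99\,(V/h)^{2/3}.
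\end{align*}
For bodies in the unit ball of $\R^3$ that contain the equatorial disc
orthogonal to $e$, one has $E(\Theta)\sim\pi^2\Theta^4/8$. Their least
resistance is asymptotic to $\pi^{3/2}V$.

\section{Conclusions and Final Comments}

Thermal motion removes the degeneracy of Newton's problem for nonconvex
bodies that contain a cross section of the cylinder. The infimum is given by
Theorem~\ref{exact}, and it is governed by the phase volume available to the
outgoing particles. In physical units, take a cylinder of radius $a$ and
length $h$ in a three-dimensional collisionless Maxwellian gas of density
$\varrho$, temperature $\mathsf T$ and molecular mass $m$. At speeds large
compared with the thermal speed, the least resistance is approximately
\[
3.99\,\varrho\,a^2\Bigl(\frac ah\cdot\frac{k_B\mathsf T}{m}\cdot V\Bigr)^{2/3}.
\]
At a fixed speed it tends to Plakhov's value zero like $\mathsf T^{2/3}$.

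These results concern infima, and we do not claim that a minimizer exists.
The bodies constructed have a very fine structure, which depends on the speed
and on the required accuracy, and we give no bound on the number of
reflections. In the plane, and in Theorem~\ref{rev}, they are disconnected.
We have not determined the sharp constant for bodies of revolution, nor the
least resistance when the number of reflections is bounded.

\end{document}
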